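\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,booktabs}
\usepackage[margin=2.6cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SM}{\operatorname{SM}}

\begin{document}

\title[Strictly envy-free assignments under monotone scores]{Strictly envy-free assignments under monotone scores: a sharp factorial bound beyond reciprocal preference matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

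\begin{abstract}
A fixed budget is divided among $n$ alternatives, which are then assigned to $n$ agents. Calvo, Merch\'an, de Pereda and Rodrigo showed that, for three agents with consistent reciprocal preference matrices, at most one assignment admits a strictly envy-free division. They proposed curved indifference boundaries and more agents as extensions. We determine how much of this uniqueness survives when each agent scores each alternative by a continuous, strictly increasing function of the amount attached to it. For every $n\ge2$, at most $(n-1)!$ assignments admit a strictly envy-free division. The bound is attained by arbitrarily small polynomial perturbations of a suitable consistent profile, and whenever it is attained, some agent receives the same alternative in all of these assignments. The proof is spectral for odd $n$; for even $n$, where the spectral bound fails, it uses a shifting argument along one coordinate of the simplex. We also show that for affine scores, whose indifference boundaries are straight, the maximum number of such assignments is $2^{\Theta(n)}$. This extends the simply exponential bound for stable marriages to a model with continuous prices.
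\end{abstract}

\maketitle

\section{Introduction}

A solution of a fair allocation problem has two parts: a division of the money and an assignment of the alternatives to the agents. With a set $N$ of $n$ agents and a set $R$ of $n$ alternatives, the divisions form the simplex
\[
T=\Big\{p\in\R^R_{\ge0}:\sum_{X\in R}p_X=1\Big\}.
\]
In the \emph{incentive model} the coordinate $p_X$ is a benefit, such as the bonus of a job. In the \emph{disincentive model} it is a cost, such as the rent of a room. We call an assignment \emph{strictly envy-free} if, at some point of $T$, each agent strictly prefers the alternative she receives to every other one. The number of these assignments measures how far fairness decides who gets what. Strictness is what makes the count meaningful, since identical agents can make all $n!$ assignments weakly envy-free.

Calvo, Merch\'an, de Pereda and Rodrigo~\cite{CMPR} study three agents whose preferences come from multiplicatively consistent reciprocal matrices. Agent $i$ then compares the normalized scores $p_X/w^i_X$, where $w^i$ is her priority vector. Their main theorem says that an assignment $\pi$ is strictly envy-free exactly when it is the unique optimizer of $\Phi(\pi)=\prod_i w^i_{\pi(i)}$. In particular, there is at most one such assignment. Among future lines, they mention curved indifference boundaries and $n>3$.

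We take both steps, replacing $p_X/w^i_X$ by an arbitrary continuous, strictly increasing score $s^i_X(p_X)$. This is the classical model of indivisible objects and money~\cite{ADG,Svensson}. Without a budget it allows all $n!$ assignments to be strictly envy-free, so any restriction must come from the simplex. We find this restriction exactly. The following results hold in both models.

\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item For every $n\ge2$, the maximum number of strictly envy-free assignments is $(n-1)!$. It is attained by polynomial scores that vanish at zero and are arbitrarily close to those of a suitable consistent profile (Theorem~\ref{thm:main}).
\item If there are $(n-1)!$ strictly envy-free assignments, then they are precisely the assignments that give one fixed alternative to one fixed agent (Theorem~\ref{thm:extremal}). Smaller families need not have a common pair, nor decompose into separate groups of agents and alternatives (Example~\ref{ex:four}).
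\item For affine scores, the maximum lies between $\SM(n-1)$ and $2^{12n}$, where $\SM(m)$ is the largest number of stable matchings in a marriage instance of size $m$. It is therefore $2^{\Theta(n)}$ (Theorem~\ref{thm:affine}).
\end{enumerate}

Thus proportional, affine and general scores allow $1$, $2^{\Theta(n)}$ and $(n-1)!$ assignments, respectively. Throughout, the score of an alternative depends only on its own coordinate. We make no claim for the more general preferences admitted by Sperner-type existence proofs, and we do not determine the base of the exponential in (iii).

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets up the model. The factorial bound is proved in Section~\ref{sec:main} and its equality case in Section~\ref{sec:extremal}. Section~\ref{sec:affine} treats affine scores and gives two examples. Section~\ref{sec:concl} collects open questions.

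\section{Related literature}\label{sec:lit}

\subsection{Envy-free allocation of objects and money}
Existence theorems under general preferences are due to Svensson~\cite{Svensson}, Alkan, Demange and Gale~\cite{ADG} and Su~\cite{Su}. For quasi-linear utilities every envy-free assignment maximizes total value (see, for instance,~\cite{GMPZ}), so at most one is strictly envy-free. The model of~\cite{CMPR} is quasi-linear in logarithmic coordinates. For general monotone utilities, the basic structural facts are the decomposition lemma and the lattice property of~\cite{ADG,DG}. We use both and include their short proofs.

Arunachaleswaran, Barman and Rathi~\cite{ABR} show that, for piecewise-linear utilities, the envy-free prices can form a nonconvex union of polytopes, and their algorithm moves through these polytopes by changing the assignment. Joji\'c, Panina and \v{Z}ivaljevi\'c~\cite{JPZ} study how \emph{few} envy-free divisions there can be. We know of no earlier determination of the maximum number of strictly envy-free assignments. The decomposition lemma implies that no two of them differ by an $n$-cycle, but for even $n$ this leaves room for $n!/2$.

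\subsection{Extremal families of permutations and stable matchings}
Results (i) and (ii) have the same form as the theorems of Frankl and Deza~\cite{FD} and Cameron and Ku~\cite{CK} on intersecting families of permutations. They do not follow from those theorems, because two strictly envy-free assignments may differ for every agent. We borrow several tools from that area: the eigenvalue method~\cite{GM}, the idea of shifting~\cite{EKR}, and Borg's device of counting separately the members of a family that conflict with no other member~\cite{Borg}. The graph generated by the full cycles was analysed through its characters by Raz and Spieker~\cite{RS}.

For stable marriage with strict complete lists, the constructions of Irving and Leather~\cite{IL} and Thurber~\cite{Thurber} give $\SM(m)\ge 2.28^m/m^{O(1)}$. Karlin, Oveis Gharan and Weber~\cite{KOW} proved the first simply exponential upper bound. Palmer and P\'alv\"olgyi~\cite{PP} reduced its base to $3.55$ by revealing information in a random order, and Kawarabayashi, Wada and Yoneda~\cite{KWY} have recently brought it below $3$. In stable marriage a pair belongs to at most one rotation, whereas with prices an agent may leave an alternative and return to it later. For (iii) we adapt the random-order method of~\cite{PP}, and replace that property by the halving argument that Hrube\v{s} and Yehudayoff~\cite{HY} used for shadows of the Birkhoff polytope. Our constant does not improve the known bounds on $\SM(m)$ itself.

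\section{Model formulation}\label{sec:model}

\subsection{Score profiles and solution components}
Let $n\ge2$, and let $\Pi$ be the set of \emph{assignments}, that is, of bijections $N\to R$.

\begin{definition}
A \emph{profile} is a family $s=(s^i_X)_{i\in N,X\in R}$ of continuous, strictly increasing functions $[0,1]\to\R$. It is \emph{affine} if all of these functions are affine, and \emph{consistent} if $s^i_X(x)=x/w^i_X$ with $w^i_X>0$.
\end{definition}

The indifference boundary of agent $i$ between $X$ and $Y$ has the equation $s^i_X(p_X)=s^i_Y(p_Y)$. It lies in a hyperplane when the profile is affine, and it is a cevian of $T$ when the profile is consistent and $n=3$. We always extend the scores to continuous, strictly increasing functions on $\R$, affinely if they are affine.

\begin{definition}
The \emph{solution component} of $\pi\in\Pi$ in the incentive model is
\[
\Sp^+_\pi=\big\{p\in T: s^i_{\pi(i)}(p_{\pi(i)})>s^i_Y(p_Y)\text{ for all }i\in N\text{ and }Y\ne\pi(i)\big\}.
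\]
Reversing the inequalities defines the component $\Sp^-_\pi$ of the disincentive model. The sets of strictly envy-free assignments are $\F^\pm(s)=\{\pi\in\Pi:\Sp^\pm_\pi\ne\emptyset\}$.
\end{definition}

For a consistent profile, every $p\in\Sp^+_\pi$ has positive coordinates. Multiplying the inequalities of all the agents gives $\Phi(\pi)<\Phi(\sigma)$ for every $\sigma\ne\pi$, and the reverse holds for $\Sp^-_\pi$. So $|\F^\pm(s)|\le1$ for consistent profiles, whatever the value of $n$.

\begin{remark}\label{rem:dual}
Put $\tilde s^i_X(y)=-s^i_X(1-(n-1)y)$. This is a profile, and it is affine if $s$ is. For $p\in T$, the point $q$ with $q_X=(1-p_X)/(n-1)$ lies in $T$ and satisfies $\tilde s^i_X(q_X)=-s^i_X(p_X)$. Hence $\F^\pm(s)\subseteq\F^\mp(\tilde s)$. The maximum number of strictly envy-free assignments is therefore the same in the two models, both for general and for affine profiles. Unless stated otherwise, we work in the incentive model and write $\F=\F^+(s)$.
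\end{remark}

\begin{definition}
The \emph{star} with centre $(i,X)$ is $\{\pi\in\Pi:\pi(i)=X\}$. Two assignments $\pi,\sigma$ lie in the same \emph{parity class} if $\pi^{-1}\sigma$ is even. A \emph{half-star} is the intersection of a star with a parity class.
\end{definition}

\subsection{Decomposition of two solutions}
For $p\in\R^R$, let $u_i(p)=\max_X s^i_X(p_X)$. We say that $p$ \emph{supports} $\pi$ if, for every $i$, this maximum is attained at $\pi(i)$, and that it does so \emph{strictly} if the maximum is attained only there.

\begin{lemma}[Decomposition lemma~\cite{ADG,DG}]\label{lem:dec}
Let $p$ support $\pi$ and let $q$ support $\sigma$. Put $W=\{i:u_i(q)>u_i(p)\}$ and $J=\{X:q_X>p_X\}$. Then $\pi(W)=\sigma(W)=J$.
\end{lemma}

\begin{proof}
If $X=\pi(i)\in J$, then $u_i(q)\ge s^i_X(q_X)>s^i_X(p_X)=u_i(p)$. Thus $\pi^{-1}(J)\subseteq W$. If $i\in W$ and $X=\sigma(i)$, then $s^i_X(q_X)=u_i(q)>u_i(p)\ge s^i_X(p_X)$. Thus $\sigma(W)\subseteq J$. Comparing cardinalities shows that both inclusions are equalities.
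\end{proof}

\section{Exact maximum number of solution components}\label{sec:main}

We first extract a combinatorial property of $\F$ from the budget constraint. An eigenvalue estimate then settles odd $n$, and a shifting procedure reduces even $n$ to the same estimate on $n-1$ points. Assume that $M=|\F|\ge1$, and fix an alternative $X$. The \emph{holder} of an assignment $\pi$ is the agent $\pi^{-1}(X)$.

\subsection{Ordering the components along one coordinate}
\begin{definition}
A set $W\subseteq N$ \emph{splits} two assignments $\pi,\sigma$ if $W\ne N$ and $X\in\pi(W)=\sigma(W)$.
\end{definition}

Such a set contains the holders of $\pi$ and $\sigma$. It continues to split the pair if either assignment is replaced by one that agrees with it outside $W$.

\begin{proposition}\label{prop:order}
The members of $\F$ can be listed as $\pi_1,\dots,\pi_M$, with holders $o_1,\dots,o_M$, so that for all $k<l$ the pair $\pi_k,\pi_l$ is split by a set $W_{kl}$ containing
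\[
O_{kl}=\{o_k,o_{k+1},\dots,o_l\}.
\]
Consequently, no two members of $\F$ differ by an $n$-cycle, and the set $O=O_{1M}$ of all holders has at most $n-1$ elements.
\end{proposition}

\begin{proof}
Each nonempty component is relatively open in $T$, so $p_X$ takes infinitely many values on it. We can therefore choose points $p^k\in\Sp^+_{\pi_k}$ and number them so that $p^1_X<\dots<p^M_X$. For $k<l$, let
\[
W_{kl}=\{i:u_i(p^l)>u_i(p^k)\}.
\]
By Lemma~\ref{lem:dec}, both $\pi_k$ and $\pi_l$ map $W_{kl}$ onto $\{Y:p^l_Y>p^k_Y\}$. This set contains $X$, and it is not all of $R$ because $p^k$ and $p^l$ have the same sum. Hence $W_{kl}$ splits the pair, and in particular $o_k,o_l\in W_{kl}$.

If $k<t<l$, then $o_t\in W_{kt}\cap W_{tl}$. So $u_{o_t}(p^k)<u_{o_t}(p^t)<u_{o_t}(p^l)$, and $o_t\in W_{kl}$. Finally, $W_{kl}$ is a nonempty proper set invariant under $\pi_k^{-1}\pi_l$, and $O\subseteq W_{1M}\ne N$ when $M\ge2$. The case $M=1$ is trivial.
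\end{proof}

\subsection{An expansion inequality for full cycles}
Let $\Gamma_m$ be the graph on the bijections between two sets of size $m$ in which $\pi$ and $\sigma$ are adjacent if $\pi^{-1}\sigma$ is an $m$-cycle. Let $P$ be its adjacency matrix divided by its degree.

We use two standard facts~\cite{DS,Sagan}. First, $P$ acts on the matrix coefficients of an irreducible representation of $S_m$ with character $\chi$ as the scalar $\chi(\zeta)/\chi(1)$, where $\zeta$ is an $m$-cycle. Second, by the Murnaghan--Nakayama rule, $\chi(\zeta)=0$ unless $\chi$ belongs to a hook $(m-k,1^k)$, and then
\begin{equation}\label{eq:eig}
\frac{\chi(\zeta)}{\chi(1)}=(-1)^k\binom{m-1}{k}^{-1},\qquad 0\le k\le m-1.
\end{equation}

Suppose that $m\ge3$ is odd. Then the least eigenvalue of $P$ is $-1/(m-1)$. It occurs only for $k=1$ and $k=m-2$, that is, for the standard representation and its product with the sign. Moreover, the $m$-cycles generate the alternating group, so the connected components of $\Gamma_m$ are the two parity classes.

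The next lemma is a local form of Hoffman's ratio bound. We write $\partial G$ for the set of vertices with a neighbour in $G$.

\begin{lemma}\label{lem:expand}
Let $m\ge3$ be odd, let $\eta=1/(m-1)$, and let $G$ be an independent set of $\Gamma_m$. Then $|\partial G|\ge(m-1)|G|$. If equality holds, then no edge leaves $G\cup\partial G$, and $f=\one_G-\eta\one_{\partial G}$ satisfies $Pf=-\eta f$.
\end{lemma}

\begin{proof}
Let $\delta\ge0$ be the number of edges leaving $G\cup\partial G$, divided by the degree. Then
\[
\langle\one_G,P\one_G\rangle=0,\qquad \langle\one_G,P\one_{\partial G}\rangle=|G|,\qquad \langle\one_{\partial G},P\one_{\partial G}\rangle=|\partial G|-|G|-\delta.
\]
Since $P+\eta\,\mathrm{Id}$ is positive semidefinite,
\[
0\le\langle f,Pf+\eta f\rangle=\eta(1+\eta)\big(\eta|\partial G|-|G|\big)-\eta^2\delta .
\]
This proves the inequality. Equality forces $\delta=0$ and $Pf+\eta f=0$.
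\end{proof}

For odd $n$, Proposition~\ref{prop:order} and Lemma~\ref{lem:expand} already give
\begin{equation}\label{eq:odd}
n|\F|\le|\F|+|\partial\F|\le n!.
\end{equation}
For even $n$, a whole parity class is independent in $\Gamma_n$. We then need the full strength of Proposition~\ref{prop:order}.

\subsection{Shifting towards a common agent}
We modify the assignments, keeping them distinct, until one agent belongs to a splitting set of every pair. The modified assignments need not be envy-free. The final clause of (ii) below, and all of (iii), are used only in Section~\ref{sec:extremal}.

\begin{proposition}\label{prop:shift}
Let $c=o_M$. There are pairwise distinct assignments $\sigma_1,\dots,\sigma_M$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Each $\sigma_k$ agrees with $\pi_k$ outside $O$. In particular, its holder lies in $O$.
\item For $k\ne l$, the pair $\sigma_k,\sigma_l$ is split by a set $W\ni c$. If this set is a singleton, then $o_k=o_l$ and $\sigma_k\sigma_l^{-1}=\pi_k\pi_l^{-1}$.
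\item If $n\ge3$ and $N\setminus O=\{d\}$, then the $\sigma_k$ with $\sigma_k(d)\ne\pi_1(d)$ have at most $n-2$ different holders.
\end{enumerate}
\end{proposition}

\begin{proof}
For $t=1,\dots,M$ we construct assignments $\sigma^t_1,\dots,\sigma^t_t$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\sigma^t_1,\dots,\sigma^t_t,\pi_{t+1},\dots,\pi_M$ are pairwise distinct;
\item $\sigma^t_k$ agrees with $\pi_k$ outside $O_{kt}$;
\item property (ii) holds for $\sigma^t_1,\dots,\sigma^t_t$, with $o_t$ in place of $c$.
\end{enumerate}
Start with $\sigma^1_1=\pi_1$. Given stage $t<M$, let $\tau$ be the permutation of $N$ that exchanges $o_t$ and $o_{t+1}$ (the identity if they coincide). Call an index $k\le t$ \emph{blocked} if $\sigma^t_k\tau=\pi_r$ for some $r>t$. By (a), this requires $o_t\ne o_{t+1}$. Define $\sigma^{t+1}_{t+1}=\pi_{t+1}$ and, for $k\le t$,
\[
\sigma^{t+1}_k=\begin{cases}\sigma^t_k&\text{if $k$ is blocked},\\ \sigma^t_k\tau&\text{otherwise}.\end{cases}
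\]

Property (b) is preserved because $\tau$ moves only $o_t$ and $o_{t+1}$. For (a), no $\sigma^{t+1}_k$ with $k\le t$ equals a $\pi_r$ with $r>t$, by construction. Two blocked indices, or two unblocked ones, clearly keep distinct assignments. If $k$ is blocked and $l$ is not, then $\sigma^t_k=\sigma^t_l\tau$ would give $\sigma^t_l=\sigma^t_k\tau=\pi_r$ with $r>t$, contrary to (a) at stage $t$.

For (c), there are three kinds of pairs.

\emph{A pair $k,t+1$.} By (b), the set $W_{k,t+1}$ splits $\sigma^{t+1}_k,\pi_{t+1}$, and it contains $o_{t+1}$. If it is a singleton, so is $O_{k,t+1}$. Then $o_k=o_{t+1}$, and (b) gives $\sigma^{t+1}_k=\pi_k$.

\emph{Two unblocked indices $k,l\le t$.} If $W\ni o_t$ served at stage $t$, then $\tau(W)\ni o_{t+1}$ serves at stage $t+1$. It has the same size, and $\sigma^{t+1}_k(\sigma^{t+1}_l)^{-1}=\sigma^t_k(\sigma^t_l)^{-1}$.

\emph{Two indices $k,l\le t$ with $k$ blocked.} Here $\sigma^{t+1}_k=\pi_r\tau$ for some $r>t$. Take $W=W_{lr}$. Since $l\le t<r$, this set contains $O_{l,t+1}$, and hence the two distinct agents $o_t,o_{t+1}$. Outside $W$, the assignment $\sigma^{t+1}_k$ agrees with $\pi_r$ and $\sigma^{t+1}_l$ agrees with $\pi_l$. So $W$ splits the pair, and $|W|\ge2$.

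Setting $\sigma_k=\sigma^M_k$ gives (i) and (ii). For (iii), let $t$ be the largest index with $O_{1t}\ne O$; it exists because $|O|\ge2$. For $r>t$ we have $W_{1r}=N\setminus\{d\}$, and so $\pi_r(d)=\pi_1(d)$. No step of the construction changes the alternative of $d$. Hence an index $k$ with $\sigma_k(d)\ne\pi_1(d)$ satisfies $k\le t$ and is never blocked from stage $t$ onwards. For all such $k$ we thus have $\sigma_k=\sigma^t_k\rho$ with the same permutation $\rho$. By (b), their holders lie in $\rho^{-1}(O_{1t})$, a set of at most $n-2$ agents.
\end{proof}

\subsection{Contraction for an even number of agents}
For an assignment $\sigma$, define the bijection $\bar\sigma:N\setminus\{c\}\to R\setminus\{X\}$ by
\[
\bar\sigma(i)=\begin{cases}\sigma(i)&\text{if }\sigma(i)\ne X,\\ \sigma(c)&\text{if }\sigma(i)=X.\end{cases}
\]
An assignment is determined by its contraction $\bar\sigma$ together with its holder.

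\begin{proposition}\label{prop:even}
If $n\ge4$ is even, then $M\le(n-1)!$.
\end{proposition}

\begin{proof}
Put $m=n-1$, and regard $H=\{\bar\sigma_1,\dots,\bar\sigma_M\}$ as a set of vertices of $\Gamma_m$. Let $G$ consist of the members of $H$ that have no neighbour in $H$.

Let $k\ne l$, and let $W$ be given by Proposition~\ref{prop:shift}(ii). As $W$ contains $c$ and both holders,
\[
\bar\sigma_k(W\setminus\{c\})=\sigma_k(W)\setminus\{X\}=\sigma_l(W)\setminus\{X\}=\bar\sigma_l(W\setminus\{c\}).
\]
The set $W\setminus\{c\}$ is a proper subset of $N\setminus\{c\}$, and an $m$-cycle has no nonempty proper invariant set. Therefore
\begin{equation}\label{eq:adj}
\bar\sigma_k\text{ and }\bar\sigma_l\text{ are adjacent}\ \Longrightarrow\ W=\{c\}\ \Longrightarrow\ \sigma_k(c)=\sigma_l(c)=X.
\end{equation}
It follows that each member of $H\setminus G$ is the contraction of exactly one $\sigma_k$. Each member of $G$ is the contraction of at most $|O|\le m$ of them, one for each possible holder. Since $G$ is independent and $\partial G$ is disjoint from $H$, Lemma~\ref{lem:expand} gives
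\begin{equation}\label{eq:even}
M\le|H|+(m-1)|G|\le|H|+|\partial G|\le m!.\qedhere
\end{equation}
\end{proof}

\subsection{Attaining the bound near a consistent profile}
\begin{proposition}\label{prop:lower}
For every star and for each of the two models, there are weights $w^i_X>0$ and polynomials $f^i_X$ with $f^i_X(0)=0$ with the following property. For all sufficiently small $\varepsilon>0$, the functions
\[
s^i_X(x)=x/w^i_X+\varepsilon f^i_X(x)
\]
form a profile in which every member of the star is strictly envy-free.
\end{proposition}

\begin{proof}
Number the agents and the alternatives from $1$ to $n$ so that the centre is $(n,n)$, and list the star as $\pi_1,\dots,\pi_{(n-1)!}$. Choose distinct numbers $t_k$ so close to $1/n$ that $y_k=1-(n-1)t_k$ satisfies $t_k/2<y_k<2t_k$. Let $p^k=(t_k,\dots,t_k,y_k)\in T$.

\emph{Incentive model.} Put $w^i_X=3$ if exactly one of $i,X$ equals $n$, and $w^i_X=1$ otherwise. For $i,X<n$, choose by interpolation a polynomial $f^i_X$ that vanishes at $0$ and whose value at $t_k$ is $1$ if $\pi_k(i)=X$ and $0$ otherwise. Let the remaining polynomials be zero. For small $\varepsilon$, all the scores have positive derivative on $[0,1]$. At $p^k$, an agent $i<n$ gives the score $t_k+\varepsilon$ to $\pi_k(i)$, and the score $t_k$ or $y_k/3<t_k$ to every other alternative. Agent $n$ gives $y_k$ to alternative $n$ and $t_k/3<y_k$ to the others. Hence $p^k\in\Sp^+_{\pi_k}$.

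\emph{Disincentive model.} Replace the weight $3$ by $1/3$ and $f^i_X$ by $-f^i_X$. The comparisons become $t_k-\varepsilon<t_k<3y_k$ and $y_k<3t_k$, so $p^k\in\Sp^-_{\pi_k}$.
\end{proof}

Deleting agent $n$ and alternative $n$ from this construction shows that, without a budget, every assignment can be strictly envy-free.

\begin{theorem}\label{thm:main}
Let $n\ge2$. For every profile $s$ of continuous, strictly increasing scores,
\[
|\F^+(s)|\le(n-1)!\qquad\text{and}\qquad|\F^-(s)|\le(n-1)!.
\]
In each model, equality is attained by polynomial scores that vanish at zero and whose coefficients are arbitrarily close to those of a suitable consistent profile.
\end{theorem}

\begin{proof}
By Remark~\ref{rem:dual}, it suffices to bound $|\F^+(s)|$. For $n=2$, Proposition~\ref{prop:order} allows only one holder, and hence only one assignment. For odd $n$ the bound is \eqref{eq:odd}, and for even $n\ge4$ it is Proposition~\ref{prop:even}. Sharpness is Proposition~\ref{prop:lower}.
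\end{proof}

\section{Extremal configurations}\label{sec:extremal}

We now show that only stars attain the bound. Recall that the alternative in Proposition~\ref{prop:order} was arbitrary. So, for every alternative, some agent receives it in no member of $\F$.

\begin{lemma}\label{lem:half}
If $n\ge4$, then all half-stars contained in $\F$ have the same centre.
\end{lemma}

\begin{proof}
The alternating group on $n-1\ge3$ points is transitive. Hence, in a half-star with centre $(i,X)$, every agent other than $i$ receives every alternative other than $X$ in some member. Suppose that $\F$ contains half-stars with centres $(i,X)\ne(j,Y)$. If $i\ne j$, then any $Z\notin\{X,Y\}$ is received by all the agents. If $i=j$, then $X\neq Y$, and $X$ is received by all the agents. Both cases contradict Proposition~\ref{prop:order}.
\end{proof}

\begin{proposition}\label{prop:eqodd}
If $n\ge5$ is odd and $|\F|=(n-1)!$, then $\F$ is a star.
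\end{proposition}

\begin{proof}
Equality holds throughout \eqref{eq:odd}, so $\F\cup\partial\F=\Pi$, and $\F$ meets both parity classes. By Lemma~\ref{lem:expand}, the function $\one_\F-1/n$ is an eigenvector of $P$ with eigenvalue $-1/(n-1)$. By \eqref{eq:eig}, it is a combination of matrix coefficients of the standard representation and of its product with the sign. Fix a parity class. On that class we can therefore write
\begin{equation}\label{eq:linear}
\one_\F(\pi)=\gamma_0+\sum_{k\in N}\gamma_{k,\pi(k)}
\end{equation}
for a real matrix $\gamma$. Adding a constant to a row or a column of $\gamma$ only changes $\gamma_0$.

For each alternative, choose an agent who never receives it. These agents are not all the same. So there are pairs $(i,X)$ and $(j,Y)$, with $i\ne j$ and $X\ne Y$, that occur in no member of $\F$.

We claim that the submatrix of $\gamma$ obtained by deleting row $i$ and column $X$ is \emph{additive}, that is, has entries of the form $a_k+b_Z$. Subtract row and column constants from it to obtain a matrix $\gamma'$ with zero row and column sums. Let $\pi$ be uniform on the half-star with centre $(i,X)$ in the fixed class. The sum $\sum_{k\ne i}\gamma'_{k,\pi(k)}$ is constant by \eqref{eq:linear} and has mean zero. Since the alternating group on $n-1\ge4$ points is doubly transitive,
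\[
0=\E\Big(\sum_{k\ne i}\gamma'_{k,\pi(k)}\Big)^2=\Big(\frac1{n-1}+\frac1{(n-1)(n-2)}\Big)\sum_{k,Z}(\gamma'_{kZ})^2 .
\]
Thus $\gamma'=0$, which proves the claim. In the same way, the submatrix without row $j$ and column $Y$ is additive.

By the first of these facts, we may assume that $\gamma$ vanishes outside row $i$ and column $X$. By the second, row $i$ is then constant outside the columns $X,Y$, and column $X$ is constant outside the rows $i,j$. Subtracting these two constants leaves only the entries $\gamma_{iX},\gamma_{iY},\gamma_{jX}$. Additivity of the second submatrix now gives $\gamma_{iX}=0$, and evaluating \eqref{eq:linear} at an assignment with $\pi(i)=X$ gives $\gamma_0=0$. So, on the fixed class,
\[
\one_\F(\pi)=\gamma_{iY}\,\one[\pi(i)=Y]+\gamma_{jX}\,\one[\pi(j)=X].
\]
Within the class, each of the two events occurs without the other, and they also occur together. Hence $\gamma_{iY}$, $\gamma_{jX}$ and their sum all lie in $\{0,1\}$. They are not both zero, because $\F$ meets the class. Therefore $\F$ meets each parity class in a half-star, and Lemma~\ref{lem:half} finishes the proof.
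\end{proof}

\begin{proposition}\label{prop:eqeven}
If $n\ge4$ is even and $|\F|=(n-1)!$, then $\F$ is a star.
\end{proposition}

\begin{proof}
Fix an alternative $X$ and use the notation of Proposition~\ref{prop:even}. Equality holds throughout \eqref{eq:even}. Thus each member of $G$ is the contraction of $n-1$ of the $\sigma_k$, the sets $H$ and $\partial G$ cover $\Gamma_m$, and, by Lemma~\ref{lem:expand}, no edge leaves $G\cup\partial G$. Its complement $H\setminus G$ is consequently a union of parity classes.

Suppose first that $H=G$. Then $|O|=n-1$, say $N\setminus O=\{d\}$. Each $\sigma_k$ is one of $n-1$ shifted assignments with the same contraction and different holders. None of these holders is $d$, so all these assignments give $d$ the same alternative. By Proposition~\ref{prop:shift}(iii), that alternative is $\pi_1(d)$. Hence $\pi_k(d)=\sigma_k(d)=\pi_1(d)$ for every $k$, and $\F$ is a star.

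Otherwise $H\setminus G$ contains a parity class, which is a connected set of $m!/2$ vertices. Let $\bar\sigma_k$ and $\bar\sigma_l$ be adjacent vertices in it. By \eqref{eq:adj} and Proposition~\ref{prop:shift}(ii), we have $o_k=o_l$ and $\pi_k\pi_l^{-1}=\sigma_k\sigma_l^{-1}$. This permutation fixes $X$ and is an $m$-cycle on the other alternatives, so it is even. By connectedness, $\F$ has $m!/2$ members with the same holder and the same parity. They form a half-star with a centre of the form $(j,X)$.

If $\F$ were not a star, the second case would occur for every $X$. This contradicts Lemma~\ref{lem:half}.
\end{proof}

\begin{theorem}\label{thm:extremal}
Let $n\ge2$. In either model, a set of $(n-1)!$ assignments is the set of strictly envy-free assignments of some profile if and only if it is a star.
\end{theorem}

\begin{proof}
Every star occurs, by Proposition~\ref{prop:lower} and Theorem~\ref{thm:main}. Conversely, let $|\F^+(s)|=(n-1)!$. The case $n=2$ is trivial. For $n=3$, the two assignments do not differ by a $3$-cycle, so they differ by a transposition and form a star. Propositions~\ref{prop:eqodd} and~\ref{prop:eqeven} cover $n\ge4$. Finally, if $|\F^-(s)|=(n-1)!$, then $\F^-(s)=\F^+(\tilde s)$ by Remark~\ref{rem:dual} and Theorem~\ref{thm:main}.
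\end{proof}

\section{Comparison with straight boundaries and worked examples}\label{sec:affine}

Affine profiles keep the indifference boundaries straight, but no longer require a score to be proportional to its coordinate. We show that they allow exponentially many strictly envy-free assignments, and no more. The upper bound does not use the budget. Accordingly, fix an affine profile and let $\F^*\supseteq\F$ be the set of assignments strictly supported by some vector of $\R^R$. We may assume that $\F^*\ne\emptyset$.

\subsection{Monotone sequences of prices}
\begin{lemma}\label{lem:chain}
Consider an affine profile on $k\ge1$ agents and $k$ alternatives. Let $p^1\le\dots\le p^r$ coordinatewise, and let $p^t$ strictly support $\mu_t$. Then $\mu_t\ne\mu_{t+1}$ for fewer than $4^{k-1}$ indices $t$.
\end{lemma}

\begin{proof}
We first show that an assignment never reappears after it has been left. Suppose that $p\le q\le p'$, that $p$ and $p'$ strictly support $\mu$, and that $q$ strictly supports $\nu\ne\mu$. Take a cycle of length $\ell\ge2$ with $\mu(i_j)=X_j$ and $\nu(i_j)=X_{j+1}$, indices modulo $\ell$. Put
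\[
h_j=(s^{i_j}_{X_j})^{-1}\circ s^{i_j}_{X_{j+1}},\qquad h=h_1\circ\dots\circ h_\ell .
\]
These maps are affine and increasing. The inequalities $p_{X_j}>h_j(p_{X_{j+1}})$ give $p_{X_1}>h(p_{X_1})$. Likewise $p'_{X_1}>h(p'_{X_1})$, whereas $q_{X_1}<h(q_{X_1})$. This is impossible, since $x-h(x)$ is affine and $p_{X_1}\le q_{X_1}\le p'_{X_1}$.

The number of changes is therefore one less than the number of distinct assignments. Let $a_k$ be the largest possible number of distinct assignments, so that $a_1=1$. We prove $a_k\le4^{k-1}$ by the halving argument of~\cite{HY}. Divide the agents into two groups of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. Consider the subsequence on which the first group receives a prescribed set of alternatives. Restricted to either group and its alternatives, this subsequence satisfies the hypothesis of the lemma. Adding the numbers of changes in the two groups, we obtain
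\[
a_k\le\binom{k}{\lfloor k/2\rfloor}\big(a_{\lfloor k/2\rfloor}+a_{\lceil k/2\rceil}\big).
\]
By induction, the two factors are at most $2^{k-1}$ and $2^{k-1}$ for even $k$. They are at most $3\cdot2^{k-3}$ and $5\cdot2^{k-3}$ for odd $k\ge3$. In both cases $a_k\le4^{k-1}$.
\end{proof}

\subsection{Rotations}
For each $\pi\in\F^*$, choose a vector $p^\pi$ that strictly supports it. Such vectors form an open set. Choosing them one at a time, we can therefore ensure that
\begin{equation}\label{eq:generic}
s^i_X(p^\pi_X)\ne s^i_Y(p^\sigma_Y)\qquad\text{for all $i,X,Y$ and all $\pi\ne\sigma$}.
\end{equation}
Let $z^\pi=(p^\pi,u(p^\pi))$, a vector indexed by the disjoint union $R\cup N$. Let $L$ be the finite set of vectors $z=(p,u(p))$ such that $p$ supports some assignment and $z_v\in\{z^\pi_v:\pi\in\F^*\}$ for every $v\in R\cup N$.

Suppose that $z\in L$ and $z_i=s^i_X(z_X)$. By \eqref{eq:generic}, there are unique $\pi$ and $\sigma$ with $z_i=z^\pi_i$ and $z_X=z^\sigma_X$, and moreover $\pi=\sigma$. Strict support then gives $X=\pi(i)$. Thus $z$ strictly supports a unique assignment $\phi(z)$. The coordinate $z_i$ determines the alternative of $i$, and $z_X$ determines the agent who receives $X$.

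The set $L$ is closed under the coordinatewise maximum $\vee$ and minimum $\wedge$. Indeed, both operations preserve the inequalities $z_i\ge s^i_X(z_X)$. If $W$ and $J$ are given by Lemma~\ref{lem:dec} for $z,z'\in L$, then each of $z\vee z'$ and $z\wedge z'$ agrees with one of $z,z'$ on $W\cup J$ and with the other elsewhere. Equality $z_i=s^i_X(z_X)$ then holds along the assignment obtained by combining $\phi(z)$ and $\phi(z')$ in the same way.

The following definition adapts the rotations of stable marriage~\cite{IL}.

\begin{definition}
An element $g\in L$ is a \emph{rotation} if the elements of $L$ strictly below $g$ have a greatest member $g^-$, and $\phi(g^-)\ne\phi(g)$. Its \emph{support} is $V(g)=\{v\in R\cup N:g_v>g^-_v\}$. The rotations form a poset $Q$ under the coordinatewise order.
\end{definition}

By Lemma~\ref{lem:dec}, both $\phi(g^-)$ and $\phi(g)$ map the agents in $V(g)$ onto the alternatives in $V(g)$. They agree on all the other agents, whose coordinates do not change. We write $|V(g)|=2k(g)$.

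\begin{proposition}\label{prop:rot}
The poset $Q$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Two rotations whose supports intersect are comparable.
\item At most $4^k$ rotations have a given support of size $2k$.
\item $Q$ has at least $|\F^*|$ antichains.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $v\in V(g)\cap V(h)$, with $g_v\le h_v$. Then $(g\wedge h)_v=g_v>g^-_v$. So $g\wedge h$ is not strictly below $g$, which means that $g\le h$.

(ii) By (i), these rotations form a chain $g_1<\dots<g_r$. Hence $g_1^-\le g_1\le g_2^-\le g_2\le\dots\le g_r$. Restrict this sequence to the agents and alternatives in the common support. The assignment changes at least $r$ times, and Lemma~\ref{lem:chain} applies.

(iii) A down-set is determined by the antichain of its maximal elements. It therefore suffices to show that the down-sets $\{g\in Q:g\le z^\pi\}$ are distinct. Let $\pi,\sigma\in\F^*$ give $X$ to different agents, with $z^\pi_X<z^\sigma_X$. The coordinate $X$ then has two consecutive values $x<x'$ on $L$, both in $[z^\pi_X,z^\sigma_X]$, that correspond to different agents. Let $g$ be the meet of all $z\in L$ with $z_X\ge x'$, so that $g_X=x'$. Every element strictly below $g$ has $X$-coordinate at most $x$. This value is attained by $g\wedge z$ for any $z\in L$ with $z_X=x$. Hence the join $g^-$ of the elements strictly below $g$ satisfies $g^-_X=x$, and $g$ is a rotation. Finally, $g\le z^\sigma$ and $g\not\le z^\pi$.
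\end{proof}

\subsection{Counting antichains}
We use the following consequence of the chain rule for entropy~\cite[Lemma~4]{PP}. Let $\mathcal A$ be a nonempty finite set of tuples indexed by a set $K$ of size $j$. Given a tuple in $\mathcal A$ and an ordering $v_1,\dots,v_j$ of $K$, consider the tuples of $\mathcal A$ that agree with it at $v_1,\dots,v_{t-1}$. Let $D_t$ be the number of values that they take at $v_t$. If the tuple and the ordering are independent and uniformly random, then
\begin{equation}\label{eq:entropy}
\ln|\mathcal A|\le\E\sum_{t=1}^j\ln D_t .
\end{equation}

\begin{proposition}\label{prop:count}
The poset $Q$ has at most $(64e^4)^n$ antichains.
\end{proposition}

\begin{proof}
The members of an antichain have disjoint supports, by Proposition~\ref{prop:rot}(i). Order the agents, and index each member by the first agent in its support. The antichain becomes a tuple $(g^v)_{v\in K}$ with $K\subseteq N$. Its \emph{type} consists of $K$ and the positive integers $k_v=k(g^v)$, whose sum is at most $n$. The number of types is at most $\sum_j\binom nj^2\le4^n$. Let $\mathcal A\ne\emptyset$ be the set of antichains of one type, with $|K|=j\ge1$. It suffices to prove that $|\mathcal A|\le(16e^4)^n$.

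Fix $(g^v)\in\mathcal A$ and take a uniformly random ordering $v_1,\dots,v_j$ of $K$. Call a rotation a \emph{candidate} at step $t$ if its support contains $v_t$ and it is incomparable with each of $g^{v_1},\dots,g^{v_{t-1}}$. Let $U_t$ be the union of the supports of the candidates. We claim that
\begin{equation}\label{eq:U}
\E|U_t|\le 4n/t .
\end{equation}

Fix $y\in R\cup N$. The rotations whose supports contain $y$ form a chain $Q_y$. For $v\in K$, let $\alpha(v)$ be the number of $h\in Q_y$ with $h\ge g^v$, and let $\beta(v)$ be the number with $h\le g^v$. Suppose that $y\in V(h)$ for a candidate $h$ at step $t$. Then $h$ is comparable with $g^{v_t}$, since both supports contain $v_t$. Assume that $h\ge g^{v_t}$. For $l<t$, every member of $Q_y$ that is at least $g^{v_l}$ lies strictly above $h$, because $h$ is incomparable with $g^{v_l}$. Hence $\alpha(v_t)>\alpha(v_l)$ for all $l<t$. If instead $h\le g^{v_t}$, the same holds for $\beta$. In a random ordering, each of these two events has probability at most $1/t$. Summing over the $2n$ choices of $y$ proves \eqref{eq:U}.

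Every value counted by $D_t$ is a candidate whose support has size $2k$, where $k=k_{v_t}$. By Proposition~\ref{prop:rot}(ii), for every $\theta>0$,
\[
D_t\le4^k\binom{|U_t|}{2k}\le4^k\theta^{-2k}(1+\theta)^{|U_t|}\le4^k\theta^{-2k}e^{\theta|U_t|}.
\]
With $\theta=t/(2j)$ this becomes
\[
\ln D_t\le k_{v_t}\ln16+2k_{v_t}\ln\frac jt+\frac{t\,|U_t|}{2j}.
\]
Now $\E k_{v_t}\le n/j$ and $\sum_{t=1}^j\ln(j/t)=\ln(j^j/j!)\le j$. Together with \eqref{eq:U}, these give
\[
\E\sum_{t=1}^j\ln D_t\le n\ln16+2n+2n.
\]
This holds for every member of $\mathcal A$, so \eqref{eq:entropy} yields $|\mathcal A|\le(16e^4)^n$.
\end{proof}

\subsection{Stable matchings as solution components}
In a marriage instance of size $m$, each of $m$ agents strictly ranks $m$ alternatives, and each alternative strictly ranks the agents. A perfect matching is \emph{stable} if there is no agent and alternative who both prefer each other to their partners.

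\begin{proposition}\label{prop:stable}
For every $n\ge2$, some affine profile satisfies $|\F|\ge\SM(n-1)$.
\end{proposition}

\begin{proof}
Take a marriage instance of size $m=n-1$. Represent the ranking of agent $i$ by distinct numbers $a_{iX}\in\{2,4,\dots,2^m\}$, and the ranking of alternative $X$ by distinct numbers $b_{iX}$ from the same set, larger being better. Put
\[
s^i_X(x)=a_{iX}\,(2+x/b_{iX}).
\]
For a stable matching $\pi$, define $p_{\pi(i)}=-b_{i,\pi(i)}$. Agent $i$ gives her own alternative the score $a_{i,\pi(i)}>0$. Let $Y\ne\pi(i)$. If she ranks $Y$ lower, then $s^i_Y(p_Y)<2a_{iY}\le a_{i,\pi(i)}$. If she ranks it higher, then stability gives $p_Y\le-2b_{iY}$, so $s^i_Y(p_Y)\le0$. Hence $p$ strictly supports $\pi$.

It remains to meet the budget. By a common increasing affine change of the variable, move all these prices into $[1/(2n),1/n]$. By a common increasing affine change of the values, make all the scores lie in $[1,2]$ on that interval. Add one agent and one alternative. The new alternative takes the rest of the budget, which lies in $[1/n,1]$. The new agent scores it by $nx$, and all the scores not yet defined are $x/2$. Every stable matching, extended by the new pair, is now strictly envy-free.
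\end{proof}

\begin{theorem}\label{thm:affine}
Let $n\ge2$. In either model,
\[
\SM(n-1)\le\max_{s\text{ affine}}|\F^\pm(s)|\le(64e^4)^n<2^{12n}.
\]
In particular, this maximum is $2^{\Theta(n)}$. The upper bound also holds without the budget constraint.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:rot}(iii), \ref{prop:count} and~\ref{prop:stable} with Remark~\ref{rem:dual} and the estimate $\SM(m)\ge2.28^m/m^{O(1)}$ of~\cite{IL,Thurber}.
\end{proof}

\begin{remark}
The same upper bound holds for power scores $s^i_X(x)=x^{\gamma_{iX}}/w^i_X$ with $\gamma_{iX}>0$. Their solution components contain only points with positive coordinates, and the scores become affine on taking logarithms of both arguments and values. So curvature alone does not force factorial growth.
\end{remark}

\subsection{Worked examples}
Both examples are in the incentive model. We write an assignment as the list of the alternatives received by agents $1,2,\dots$

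\begin{example}[Three agents and one non-proportional score]\label{ex:three}
At $(a,b,c)\in T$, let the three agents give the alternatives $A,B,C$ the scores
\[
(a,\ b,\ c/10),\qquad(a,\ 2b-3/10,\ c/10),\qquad(a/10,\ b/10,\ c).
\]
Then $(9/20,\,2/5,\,3/20)\in\Sp^+_{ABC}$ and $(3/20,\,1/5,\,13/20)\in\Sp^+_{BAC}$. Eight of the nine scores are proportional, and every boundary is straight. The uniqueness of~\cite{CMPR} nevertheless fails. By Theorem~\ref{thm:main}, no profile for three agents has a third strictly envy-free assignment.
\end{example}

\begin{example}[Four agents and no common pair]\label{ex:four}
Write $p_X=1/4+\xi_X/100$, so that the budget reads $\sum_X\xi_X=0$. Consider the following scores, each written as a function of its own coordinate $\xi$.
\[
\begin{array}{c|cccc}
 & A & B & C & D\\ \hline
1 & \xi & 20\xi-60 & \xi-100 & \xi-100\\
2 & \xi-100 & \xi & 5\xi-5 & 20\xi-60\\
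3 & 20\xi-60 & 5\xi-5 & \xi & \xi-100\\
4 & \xi-100 & \xi-100 & 20\xi-60 & \xi
\end{array}
\]
The assignments $ABCD$, $ACBD$, $BCAD$ and $ADBC$ are strictly envy-free at
\[
\xi=(0,0,0,0),\quad(-2,2,2,-2),\quad(4,4,2,-10),\quad(-10,2,4,4),
\]
respectively. The last two assignments differ for every agent. Moreover, the pairs used by the four assignments form a connected bipartite graph on all the agents and alternatives. So no nonempty proper group of agents always receives the same set of alternatives, and the splitting sets of Proposition~\ref{prop:order} cannot be chosen independently of the pair.
\end{example}

\subsection{Summary of the comparison}
Table~\ref{tab:summary} lists the three classes of profiles.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllc}
\toprule
Scores & Boundaries & Maximum for $n$ agents & $n=3$\\
\midrule
Consistent & straight, $p_X/p_Y$ constant & $1$ & $1$\\
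Affine & straight & between $\SM(n-1)$ and $2^{12n}$ & $2$\\
Continuous, strictly increasing & possibly curved & exactly $(n-1)!$ & $2$\\
\bottomrule
\end{tabular}
\medskip
\caption{Maximum number of strictly envy-free assignments on the simplex, in either model.}
\label{tab:summary}
\end{table}

\section{Conclusions and future lines}\label{sec:concl}

With consistent reciprocal matrices, strict envy-freeness leaves at most one assignment. With general monotone scores it leaves at most a fraction $1/n$ of all assignments, and this cannot be improved even for polynomial scores arbitrarily close to consistent ones. In every extremal profile, one agent keeps a fixed alternative while the others can be permuted freely. Affine scores lie between these cases, with a maximum that grows exponentially.

Three questions remain. First, how large can a family of strictly envy-free assignments be if it is not contained in a star? Theorem~\ref{thm:extremal} shows only that it has fewer than $(n-1)!$ members. Second, what is the exponential growth rate for affine scores, and does it exceed that of stable marriage? Third, are there sharp analogues of Theorem~\ref{thm:main} when several agents may share an alternative, or when several budgets must be met at once?

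\end{document}
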